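# SHARP OPTIMALITY GUARANTEES FOR RECTIFIED FLOW FROM TRAINING LOSS AND NETWORK ARCHITECTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rectified flow (RectFlow) model solves a non-convex problem by generating $m$ candidates, each with $k$ Euler steps, and keeping the best one. Liang & Chen (2024) bound the success probability lost per candidate by $C_1\epsilon^{1/4}+C_2k^{-1/2}$. Here $\epsilon$ is the mean squared error of the neural network (NN), and the constants contain Fisher divergences that training does not control. Later analyses of this deterministic sampler assume either that the derivatives of the NN are accurate or that its higher derivatives are bounded. We show that the architecture makes both assumptions unnecessary. A standard NN has at most $N$ convexity pieces along a line, where $N$ does not depend on the weights. For solution densities of bounded variation, we prove that the loss per candidate is $\widetilde{\mathcal O}\big((N^2\min\{L,k\}\,\epsilon)^{1/3}+k^{-1}\big)$, with an explicit polynomial prefactor. The Lipschitz constant $L$ of the NN may be infinite. The bound holds in total variation, needs no early stopping, and covers ReLU networks. Examples show that its dependence on $N$, $L$, $k$ and $\epsilon$ is optimal up to logarithms. For arbitrary bounded solution distributions, we also recover the known intrinsic-dimension step complexity without its assumptions on derivative errors.

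## 1 INTRODUCTION

Inverse kinematics, wireless power control and many other real-time tasks require solving one non-convex problem for a stream of inputs. An input may have several optimal solutions, and regression averages them into a poor one. Liang & Chen (2024) instead learn a distribution of solutions with RectFlow (Liu et al., 2022) and return the best of $m$ samples. Their Theorem 1 bounds the probability of an optimality gap above $\delta$ by

$$\big(1-\Pr(S_c^\delta|c)+C_1\epsilon_\theta^{1/4}+C_2k^{-1/2}\big)^m,\tag{1}$$

where $\Pr(S_c^\delta|c)$ is the probability that a training solution is $\delta$-optimal.

The constants in (1) depend on Lipschitz constants and on Fisher divergences involving the generated densities. Some extra input is unavoidable. A deterministic sampler changes densities through the Jacobian of its vector field, and a rapidly oscillating field can have arbitrarily small $L^2$ error while generating the wrong law (Li et al., 2024). However, an NN of fixed architecture can oscillate only a bounded number of times, whatever its weights. We turn this fact into an optimality guarantee. Our contributions are as follows.

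▷ In Sec. 4, we bound the Jacobian of the clipped NN error by the $L^2$ error. We then convert this into a total variation (TV) bound for one Euler step, even when the step is not invertible.

▷ In Sec. 5, we improve the exponents in (1) from $1/4$ to $1/3$ and from $1/2$ to $1$, up to logarithms, for the same sampler and with explicit constants. We also treat singular solution distributions.

▷ In Sec. 6, we give matching lower bounds for both terms.

## 2 RELATED WORK

Table 1 compares TV guarantees for deterministic samplers with a learned field $v$.

Table 1: Guarantees for first-order deterministic samplers. Logarithms and problem-dependent prefactors are omitted.

| Study | Only $L^2$ accuracy | No derivative bounds on $v$ | No early stopping | Learning term | Step term |
|---|---|---|---|---|---|
| Liang & Chen (2024) | ✗ | ✗ | ✓ | $\epsilon^{1/4}$, with Fisher constants | $k^{-1/2}$ |
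| Li et al. (2024) | ✗ | ✓ | ✗ | $\epsilon^{1/2}$ + Jacobian error | $k^{-1}$ |
| Roy et al. (2026) | ✗ | ✗ | ✗ | $\epsilon^{1/2}$ + derivative errors | $k^{-1}$ |
| Huang et al. (2024) | ✓ | ✗ | ✗ | $\epsilon^{1/4}$ | $k^{-1}$ |
| Theorem 1 | ✓ | ✓ | ✓ | $(N^2\min\{L,k\}\epsilon)^{1/3}$ | $k^{-1}$ |

**Guarantees under accurate derivatives.** Li et al. (2024) obtain the rate $\widetilde{\mathcal O}(n/k)$ in dimension $n$ when the Jacobian error is small. Roy et al. (2026) replace $n$ by an intrinsic dimension for RectFlow, assuming small errors in the Jacobian, the divergence and the gradient of the divergence. Zhou et al. (2026) treat non-Gaussian sources with the exact field. We use their decomposition into one-step TV errors and their comparison of densities on a set where the step is injective.

**Guarantees under smooth networks.** Huang et al. (2024) need only $L^2$ accuracy, but they bound two derivatives of the learned field. Yakovlev et al. (2025) are closest in spirit to this work. They derive Jacobian accuracy from $L^2$ accuracy by Gagliardo–Nirenberg inequalities, for networks with bounded higher Sobolev seminorms. That condition gives better exponents than ours when it holds, but it excludes ReLU networks and ordinary training does not enforce it. Wasserstein bounds based on Grönwall's inequality are exponential in the integrated Lipschitz constant (Benton et al., 2024). Stochastic correctors (Chen et al., 2023) change the sampler.

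**Tools from analysis.** Our inverse inequality is related to the Bernstein inequality for free-knot splines (Petrushev, 1988). Davydov (2016) bounds the TV distance between images of a measure by the distance between the maps, notably for polynomials. We control differences by maximal functions, as Crippa & De Lellis (2008) do for rough flows. Counting linear pieces and building sawtooth networks follow Telgarsky (2016).

In summary, earlier TV guarantees for general targets constrain derivatives of the trained NN. Ours holds for every choice of weights.

## 3 PROBLEM STATEMENT

For an input $c\in\mathbb R^d$, we minimize a continuous objective $f(x,c)$ over a compact set $\mathcal K_c\subseteq[-R,R]^n$, where $R\ge1$. With $x_c^*$ a minimizer, let

$$S_c^\delta=\{x\in\mathcal K_c: f(x,c)\le f(x_c^*,c)+\delta\}.$$

We fix $c$ and mostly drop it from the notation.

### 3.1 SOLUTION DISTRIBUTION

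Training solutions follow a law $p_d$ on $\mathcal K_c$, and $\Pr(S_c^\delta|c)=p_d(S_c^\delta)$. Define

$$V=1+\max_{1\le a\le n}|\partial_ap_d|(\mathbb R^n)\in[1,\infty],$$

where $|\partial_ap_d|$ is the total variation measure of the distributional derivative.

**Assumption 1.** $V<\infty$.

The Boltzmann law $p_d\propto \mathrm e^{-\beta f}\mathbf 1_{\mathcal K_c}$ used by Liang & Chen satisfies this whenever $f$ is Lipschitz and $\mathcal K_c$ has positive volume and finite perimeter. The density may jump at the boundary, and $\mathcal K_c$ may be disconnected. Theorem 2 drops the assumption.

### 3.2 SAMPLER AND APPROXIMATION ERROR

Let $X_0\sim\mathcal N(0,I_n)$ and $X_1\sim p_d$ be independent. Put $\xi=X_1-X_0$ and $X_t=X_0+t\xi$, and let $p_t$ be the law of $X_t$. The RectFlow field is $u(x,t)=\mathbb E[\xi\,|\,X_t=x]$. For the NN field $v$, set

$$w=v-u,\qquad \epsilon_t=\mathbb E|w(X_t,t)|^2,\qquad \epsilon_\theta=\int_0^1\epsilon_t\,\mathrm dt .$$

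Thus $\epsilon_\theta$ is the excess population training loss in (1).

On a grid $t_0<t_1<\cdots$ with steps $h_i=t_{i+1}-t_i$, the Euler sampler is

$$x_0\sim\mathcal N(0,I_n),\qquad x_{i+1}=x_i+h_iv(x_i,t_i).\tag{2}$$

Its *grid error* is $\sum_ih_i\epsilon_{t_i}$. The *uniform grid* is $t_i=i/k$ for $0\le i\le k$. The *shifted grid* has points $(i+\tau)/k$ for $0\le i\le k-2$, followed by $1$. Here $\tau$ is uniform on $(0,1)$ and is drawn anew for each candidate.

**Notation.** We write $\sigma=1-t$, $V_t=\min\{V,1/\sigma\}$ and $\lambda_t=\log(\mathrm e/\sigma)$. The Euclidean, entrywise $\ell_1$ and nuclear norms are $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|_*$, so $\|M\|_*\le|M|_1$. For functions of $x$ at time $t$, expectations and norms $\|\cdot\|_q$ are taken under $p_t$. The conjugate exponent of $q$ is $q^*$. The symbols $C$ and $\lesssim$ involve only absolute constants.

## 4 FROM TRAINING LOSS TO TOTAL VARIATION

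The argument has three parts: (i) a limit on the oscillation of an NN in Sec. 4.1, (ii) a bound on its Jacobian error in Sec. 4.2, and (iii) a bound on the effect of that error on one step in Sec. 4.3. The proofs are in Appendix A.

### 4.1 NEURAL NETWORKS HAVE BOUNDEDLY MANY PIECES

A function $g:\mathbb R\to\mathbb R$ *has at most $N$ pieces* if one can delete at most $N-1$ points so that, on each remaining interval, $g$ is differentiable and $g'$ is convex or concave.

**Assumption 2.** At each time used by the sampler, $v(\cdot,t)$ is locally Lipschitz, and each of its coordinates has at most $N$ pieces on every axis-parallel line.

We let $L\in[1,\infty]$ bound the global Lipschitz constants of $v(\cdot,t)$ at these times, and set $\Lambda=\min\{L,k\}$.

**Proposition 4.1.** *Assumption 2 holds in the following cases, with $N$ independent of the weights, of $t$ and of $c$.*

*(a) A fully connected ReLU network with $l$ hidden layers of width $W$ has $N\le(W+1)^l$.*

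*(b) Every fixed architecture that is locally Lipschitz in $x$ and is built from finitely many arithmetic operations, maxima, square roots, $\exp$, $\log$ and $\operatorname{erf}$ has a finite $N$.*

Part (b) includes tanh, SiLU and GELU activations, softmax attention, and layer normalization with a positive stabilizer.

### 4.2 AN INVERSE INEQUALITY FOR THE JACOBIAN ERROR

**Proposition 4.2.** *Under Assumption 2, for all coordinates $a,b$ and all $\alpha>0$,*

$$\mathbb E\big[|\partial_bw_a|\,\mathbf 1\{|w_a|<\alpha\}\big]\lesssim \alpha NV_t+\big(\epsilon_t\,\mathbb E|\partial_b^3u_a|\big)^{1/3}.\tag{3}$$

No derivative of $v$ appears on the right. The indicator is necessary, because a tall and narrow spike has few pieces and small $L^2$ norm but large variation. We therefore clip each coordinate of $w$ to $[-\alpha,\alpha]$ and call the result $\bar w$. Clipping is used only in the analysis.

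### 4.3 PERTURBING ONE STEP WITHOUT INVERTIBILITY

**Proposition 4.3.** *Let $p=p_t$ with $t<1$. Let $p'$ be a compactly supported law convolved with $\mathcal N(0,\sigma'^2I)$, where $\sigma'\ge\sigma/2$. Let $T$ be a smooth map with symmetric Jacobian $\nabla T\succeq I/2$, and let $g$ be locally Lipschitz. For $q\ge2$, put $\vartheta=n^{3/2}\sqrt q\,\|g\|_{q^*}/\sigma$. Then*

$$\mathrm{TV}\big((T+g)_\#p,\,p'\big)\le \mathrm{TV}(T_\#p,\,p')+C\big(\vartheta+n^2\,\mathbb E\|\nabla g\|_*\big).\tag{4}$$

The map $T+g$ may fold space. The proof shows that it is nevertheless injective outside a set of small probability.

## 5 PERFORMANCE ANALYSIS

We first bound the optimality loss and run-time of the sampler. We then treat singular solution distributions and discuss limitations.

### 5.1 SOLUTION OPTIMALITY AND RUN-TIME COMPLEXITY

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $k\ge2$. Run (2) either on the uniform grid with grid error at most $\epsilon$, or on the shifted grid with $\epsilon_\theta\le\epsilon$. Define*

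$$\mathcal E=C\,n^4R^4V\left[\big(N^2\min\{L,k\}\,\epsilon\big)^{1/3}\log^2\Big(\mathrm e+\frac1\epsilon\Big)+\frac{\log^3k}{k}\right].\tag{5}$$

*Then the following hold.*

- *The output law $\hat p$ satisfies $\mathrm{TV}(\hat p,p_d)\le\mathcal E$.*
- *For every $\delta>0$, independent candidates $\hat x_1,\dots,\hat x_m$ satisfy*

$$\Pr\big(\text{no }\hat x_i\text{ is feasible with gap at most }\delta\big)\le\big(1-\Pr(S_c^\delta|c)+\mathcal E\big)^m.\tag{6}$$

Appendix B contains the proof. We make three **remarks**.

First, for a Lipschitz NN, which is the setting of (1), both exponents improve. The constants are polynomial and contain no Fisher divergence. We also assume nothing about $u$, whereas the constants in (1) depend on its Lipschitz constant. A field that is Lipschitz in $x$ uniformly on $[0,1]$ generates a homeomorphism of $\mathbb R^n$, so it cannot carry a Gaussian onto a compact feasible set.

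Second, taking $L=\infty$ gives a guarantee that is uniform over all weights. On the shifted grid with $k\asymp(N^2\epsilon_\theta)^{-1/4}$, it reads $\mathcal E=\widetilde{\mathcal O}\big(n^4R^4V(N^2\epsilon_\theta)^{1/4}\big)$.

Third, let $P=\Pr(S_c^\delta|c)$ and regard the prefactors as fixed. By (6), the failure probability is at most $\mathrm e^{-mP/2}$ once $\epsilon$ is of order $P^3$ and $k$ is of order $P^{-1}$, up to logarithms. A constant success probability then costs $mk=\widetilde{\mathcal O}(P^{-2})$ NN evaluations. Bound (1) requires $\epsilon$ of order $P^4$ and certifies $\mathcal O(P^{-3})$ evaluations.

### 5.2 SINGULAR SOLUTION DISTRIBUTIONS AND LIMITATIONS

When the data contain only global optima, $p_d$ may have no density. We then compare with a slightly smoothed law, as in Li et al. (2024) and Roy et al. (2026). Let $\mathcal M_r$ be the number of balls of radius $r$ needed to cover the support of $p_d$, and put $n_r=\min\{n,1+2\log\mathcal M_r\}$.

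**Theorem 2.** *Let $p_d$ be any law on $[-R,R]^n$ and let Assumption 2 hold. Fix $0<r\le1$ and $k\ge2$, put $\Theta=\log(kR\sqrt n/r)$, and suppose $k\ge1+2\Theta$. Use the grid*

$$t_0=0,\qquad \frac{t_i}{1-t_i}=\frac1r\exp\Big(-\Theta\,\frac{k-i}{k-1}\Big),\quad 1\le i\le k .$$

*If the grid error is at most $\epsilon$, then*

$$\mathrm{TV}\big(\mathrm{Law}(x_k/t_k),\mathrm{Law}(X_1+rX_0)\big)\lesssim\frac{n_r\Theta^2}{k}+\frac{n^4R^2}{r^2}\,(N^2\Lambda\epsilon)^{1/3}\log\Big(\mathrm e+\frac1\epsilon\Big).\tag{7}$$

Appendix C contains the proof. The first term is the known intrinsic-dimension rate (Roy et al., 2026). The second term is new. It replaces their three derivative errors and their one-sided bound on $\nabla v$.

The results have two limitations. We have not optimized the powers of $n$, $R$ and $r$. Also, the bounds are informative only when $\epsilon\ll1/(N^2\Lambda)$, and $N$ can be exponential in the depth. Sec. 6 shows that this requirement is necessary.

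The requirement can be met for every target. For a fixed grid, $u$ has bounded second derivatives at the sampler's times. Interpolating it linearly on a simplicial mesh of size $1/M$, over a cube of side $\mathcal O(\sqrt{\log M})$, gives $N=\widetilde{\mathcal O}(M)$ and $\epsilon=\mathcal O(M^{-4})$. Such interpolants are ReLU networks (Arora et al., 2018).

## 6 WORST-CASE EXAMPLES

A quadratic objective in one dimension already attains both terms of (5).

**Theorem 3.** *Let $p_d$ be the Boltzmann law of $f(x)=x^2/2$ on $[-R,R]$ with $\beta=1$, so that $V\le3$. Use the uniform grid with $k\ge40$.*

- *Let $M\ge1$ and $1\le B\le k$ be integers, let $0<\ell\le1/(MB)$, and let $R=\sqrt{1+6\log(1/\ell)}$. There is a field $v$, piecewise linear in $x$, with $N=2M+2$, $L=3B$ and grid error $\epsilon\lesssim MB^2\ell^3$, such that*
$$\mathrm{TV}(\hat p,p_d)\ge \frac{MB\ell}{50}\gtrsim(N^2\Lambda\epsilon)^{1/3}.$$
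*When $M=B=1$, the loss occurs on a sublevel set: $\hat p(S^\delta)\le p_d(S^\delta)-\ell/50$ for some $\delta>0$.*
- *Let $R=\sqrt{12\log k}$. There is a field, linear in $x$, with $N=L=1$ and grid error $\mathcal O(k^{-6})$, such that $\mathrm{TV}(\hat p,p_d)\ge1/(5k)$.*

Appendix D contains the proof. Up to logarithms, the TV bound is therefore sharp jointly in $N$, $L$, $k$ and $\epsilon$. The exponent $1/3$ is also sharp for the optimality bound (6).

Taking $B=1$ and $\ell=1/M$ gives constant TV error at loss $\mathcal O(M^{-2})$. For $M$ a power of two, each time slice of this field is a ReLU network of constant width and depth $\mathcal O(\log M)$ (Telgarsky, 2016).

## 7 CONCLUSION

We have shown that training loss and architecture together control the optimality loss of the deterministic RectFlow sampler. The bound improves both exponents of Liang & Chen (2024), needs no accuracy or boundedness of the network's derivatives, and is sharp up to logarithms in the network and step parameters. The optimal dependence on dimension remains open.

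## A PROOFS FOR SECTION 4

For $t<1$, the density $p_t$ is smooth and positive. Let $z=\mathbb E[X_0|X_t=x]$, $\mu=\mathbb E[X_1|X_t=x]$ and $\Sigma=\mathrm{Cov}(X_1|X_t=x)$. Then $x=\sigma z+t\mu$, and differentiating the Gaussian kernel gives

$$z=-\sigma\nabla\log p_t,\qquad \nabla\mu=\frac{t\Sigma}{\sigma^2},\qquad u=\frac{\mu-x}{\sigma},\qquad tu=x-z.\tag{8}$$

Hence $\nabla u$ is symmetric, $\nabla u\succeq-I/\sigma$, and $\nabla^2\log p_t\succeq-I/\sigma^2$. Moreover,

$$\|z\|_q\le\sqrt{nq}\quad(q\ge2),\qquad \int|\partial_ap_t|=\frac{\mathbb E|z_a|}{\sigma}\le V_t.\tag{9}$$

The first bound, and the bound $1/\sigma$ in the second, follow from Jensen's inequality. For the bound $V$, note that translating both $X_0$ and $X_1$ by a vector translates $X_t$ by that vector. Thus $\int|\partial_ap_t|\le\mathbb E|X_{0,a}|+|\partial_ap_d|(\mathbb R^n)$.

### A.1 PROOF FOR PROPOSITION 4.1

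(a) On an interval of a line where all earlier layers are affine, each of the $W$ units in the next layer adds at most one breakpoint. So each layer multiplies the number of affine pieces by at most $W+1$.

(b) The listed operations are definable in the Pfaffian closure of the real field, which is o-minimal (Speissegger, 1999). We use two facts about such structures (van den Dries, 1998, Chs. 3 and 7). A definable function of one variable is, outside finitely many points, $C^3$ with third derivative of locally constant sign, possibly zero. A definable family of finite sets has uniformly bounded cardinality.

The restrictions of the coordinates of $v$ to lines form a definable family, indexed by the weights, $t$, $c$ and the line. Their exceptional points form a definable family of finite sets, so there are at most $N-1$ of them for some $N$. Between these points, the first derivative is convex or concave. □

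### A.2 PROOF FOR PROPOSITION 4.2

**(a) One piece.** Restrict $v_a,u_a,w_a$ to a line in direction $b$ and call the restrictions $v,u,w$. Let $I$ be a bounded open interval inside one piece. We claim that for every $\ell>0$,

$$\int_{I\cap\{|w|<\alpha\}}|w'|\lesssim\alpha+\frac1\ell\int_I|w|+\ell^2\int_I|u'''|.\tag{10}$$

Cut $I$ into $\lceil|I|/\ell\rceil$ equal cells. For a cell $J$, let $J^*$ be the union of $J$ and its neighbors, and put $\omega=\int_{J^*}|u'''|$. Let $Q$ be the quadratic Taylor polynomial of $u$ at a point of $J$, and put $\varphi=v-Q$. On $J^*$,

$$|\varphi-w|\lesssim\ell^2\omega,\qquad|\varphi'-w'|\lesssim\ell\omega .$$

Since $Q'$ is affine, we may assume after a change of sign that $\varphi'$ is convex.

Suppose $J$ is the first or last cell. The set $\{\varphi'<0\}$ is an interval, so $J$ splits into at most three intervals on which $\varphi$ is monotone. On each of them, the integral of $|\varphi'|$ over $\{|\varphi|<\alpha+C\ell^2\omega\}$ is at most $2(\alpha+C\ell^2\omega)$. Thus $J$ contributes $\mathcal O(\alpha+\ell^2\omega)$ to (10).

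Otherwise $|J|\ge\ell/2$. Rescale so that $J=[-\frac12,\frac12]$ and $J^*=[-\frac32,\frac32]$, and put $S=\int_{J^*}|\varphi|$. Let $\chi(y)=2(1-2|y|)_+$. For $|x|\le1$, Jensen's inequality gives

$$\varphi'(x)\le\int\varphi'(x+y)\chi(y)\,\mathrm dy=-\int\varphi(x+y)\chi'(y)\,\mathrm dy\le4S .$$

With $\zeta(x)=\min\{1,2(1-|x|)_+\}$, it follows that

$$\int_J|\varphi'|\le\int\zeta|\varphi'|=2\int\zeta\,(\varphi')_++\int\zeta'\varphi\le14S .$$

Undoing the scaling gives $\int_J|w'|\lesssim\ell^{-1}\int_{J^*}|w|+\ell^2\omega$. Each point lies in at most three sets $J^*$, so summing over cells proves (10).

**(b) The weight.** Let $\pi$ be the restriction of $p_t$ to the line. It is smooth and vanishes at infinity. For $s>0$, let $\nu(s)$ be the number of components of $\{\pi>s\}$. This is at most the number of solutions of $\pi=s$, so the coarea formula gives $\int_0^\infty\nu\le\int|\pi'|$.

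Deleting the breakpoints of $v$ splits $\{\pi>s\}$ into at most $N\nu(s)$ intervals. Apply (10) to each, integrate over $s$, and then integrate over parallel lines. By (9), the left side of (3) is at most a constant times

$$\alpha NV_t+\ell^{-1}\sqrt{\epsilon_t}+\ell^2\,\mathbb E|\partial_b^3u_a| .$$

Taking the infimum over $\ell$ proves (3). □

### A.3 PROOF FOR PROPOSITION 4.3

We may assume $0<\vartheta<1$. Write $\Phi=T+g$ and $F=\|\nabla g\|_*$. The map $T$ is a diffeomorphism of $\mathbb R^n$ with $|T(x)-T(y)|\ge|x-y|/2$.

**(a) A large set on which $\Phi$ is injective.** Put $B=\sqrt{nq}\,\vartheta^{-1/q}\ge1$ and $\rho=\sigma/B$. Let $\mathsf MF(x)$ be the supremum of the averages of $F$ over balls centered at $x$ of radius at most $\rho$. Define

$$G=\Big\{|z|\le B,\ \ |g|\le\frac{\rho}{4n},\ \ \mathsf MF\le\frac1{16n}\Big\}.$$

By (9) and Markov's inequality, the first condition fails with probability at most $\vartheta$. The second fails with probability at most $(4\vartheta^{1-1/q})^{q^*}\le16\vartheta$.

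For the third, we use the theorem of Stein & Strömberg (1983): for $H\in L^1(\mathbb R^n)$, the centered maximal function of $H$ exceeds $y$ on a set of Lebesgue measure at most $Cn\|H\|_{L^1}/y$. If $|z(x)|\le B$ and $|x'-x|\le\rho$, the bound $\nabla^2\log p\succeq-I/\sigma^2$ gives $p(x')\ge\mathrm e^{-2}p(x)$. Hence, for $s>0$,

$$\Big\{p>s,\ |z|\le B,\ \mathsf MF>\tfrac1{16n}\Big\}\subseteq\Big\{\mathsf M\big(F\mathbf 1_{\{p>s/\mathrm e^2\}}\big)>\tfrac1{16n}\Big\}.$$

The right side has measure $\lesssim n^2\int_{\{p>s/\mathrm e^2\}}F$. Integrating over $s$ yields

$$p(G^c)\lesssim\vartheta+n^2\,\mathbb EF.\tag{11}$$

Suppose $x,y\in G$ satisfy $\Phi(x)=\Phi(y)$ and $D=|x-y|>0$. Then

$$D/2\le|g(x)-g(y)|\le\rho/(2n),$$

so $s=nD\le\rho$. Integrating along rays, the average of $|g-g(x)|$ over the ball of radius $s$ about $x$ is at most $s\,\mathsf MF(x)$. The same holds for $y$. Both balls contain the ball of radius $s-D/2$ about the midpoint, which has a fraction $(1-\frac1{2n})^n\ge\frac12$ of their volume. Averaging the triangle inequality over it gives

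$$|g(x)-g(y)|\le2s\big(\mathsf MF(x)+\mathsf MF(y)\big)\le D/4 .$$

This contradiction shows that $\Phi$ is injective on $G$.

**(b) Comparing densities.** Let

$$\varrho=\frac{p'(T)\det\nabla T}{p},\qquad\hat\varrho=\frac{p'(\Phi)\,|\det\nabla\Phi|}{p}.$$

A change of variables gives $\mathrm{TV}(T_\#p,p')=\mathbb E(1-\varrho)_+$. By the area formula, $\int_{G\cap\Phi^{-1}(A)}\hat\varrho\,p\le p'(A)$ for every Borel set $A$. Therefore

$$\mathrm{TV}(\Phi_\#p,p')\le p(G^c)+\mathbb E(1-\hat\varrho)_+.\tag{12}$$

Since $\nabla^2\log p'\succeq-I/\sigma'^2$,

$$\frac{p'(\Phi)}{p'(T)}\ge\exp\Big(-|g|\,|\nabla\log p'(T)|-\frac{|g|^2}{2\sigma'^2}\Big)\ge1-|g|\Big(|\nabla\log p'(T)|+\frac1{\sigma'}\Big).$$

The moduli of the eigenvalues of a matrix $M$ sum to at most $\|M\|_*$, so $|\det(I+M)|\ge1-\|M\|_*$. Apply this to $M=(\nabla T)^{-1}\nabla g$. We obtain $\hat\varrho\ge\varrho(1-\Delta)_+$, where

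$$\Delta=|g|\big(|\nabla\log p'(T)|+1/\sigma'\big)+2F .$$

It follows that $(1-\hat\varrho)_+\le(1-\varrho)_++\min\{1,\varrho\}\Delta$. As in (9),

$$\mathbb E\big[\varrho\,|\nabla\log p'(T)|^q\big]=\int|\nabla\log p'|^q\,p'\le\big(\sqrt{nq}/\sigma'\big)^q .$$

Hölder's inequality now gives $\mathbb E[\min\{1,\varrho\}\Delta]\lesssim\vartheta+\mathbb EF$. Together with (11) and (12), this proves (4). □

## B PROOF FOR THEOREM 1

We bound derivatives of the exact flow, then the error of one step, and finally sum the errors. We will use the interpolation inequality

$$\|Y\|_{q^*}\le\|Y\|_1^{1-2/q}\|Y\|_2^{2/q}\qquad(q\ge2).\tag{13}$$

Note that $\sigma^{-2/q}\le\mathrm e$ when $q=2\lambda_t$.

### B.1 REGULARITY OF THE EXACT FLOW

**Lemma B.1.** *For any law $p_d$ on $[-R,R]^n$, all $t<1$, all $q\ge2$ and all coordinates $a,b$,*

$$\mathbb E|\partial_bu_a|^2\lesssim\frac{R^4V_t\lambda_t^2}{\sigma},\qquad\mathbb E|\partial_b^3u_a|\lesssim\frac{R^4V_t\lambda_t^2}{\sigma^2},\qquad\|\partial_bu_a\|_q\lesssim\frac{R^2q}{\sigma}.\tag{14}$$

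*For $t\ge\frac12$, also $\mathbb E|\partial_bz_a|\lesssim V_t\lambda_t^2$. Under Assumption 1,*

$$\int|\partial_a\partial_bp_t|\lesssim\frac V\sigma,\qquad\int|\partial_t\partial_ap_t|\lesssim\frac{nRV}\sigma,\qquad\int|\partial_t^2p_t|\lesssim\frac{n^2R^2V}\sigma.\tag{15}$$

*Proof.* Let $t\le\frac12$. A spatial derivative of $\mu_a$ of order $j\le3$ equals $(t/\sigma^2)^j$ times a posterior joint cumulant of $j+1$ coordinates of $X_1$. It is therefore $\mathcal O(R^{j+1})$, and (14) follows from (8).

Let $t\ge\frac12$. For a multi-index $\gamma$ with $1\le|\gamma|\le4$, put $H_\gamma=\sigma^{|\gamma|}\partial^\gamma p_t/p_t$. This is the conditional expectation of a Hermite polynomial in $X_0$, up to sign. So $\|H_\gamma\|_q\lesssim q^{|\gamma|/2}$. Placing one derivative on the law of $tX_1$ and the others on the Gaussian kernel also gives $\mathbb E|H_\gamma|\lesssim\sigma V$. Hence $\mathbb E|H_\gamma|\lesssim\sigma V_t$.

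Let $\Pi=H_\gamma\Pi'$ be a product of such functions with total order at most four. Hölder's inequality and (13), with $q=2\lambda_t$, give

$$\mathbb E|\Pi|\le\|H_\gamma\|_{q^*}\|\Pi'\|_q\lesssim\sigma V_t\lambda_t^{3/2}.$$

The function $\sigma^j\partial_b^jz_a=-\sigma^{j+1}\partial_b^j\partial_a\log p_t$ is a fixed linear combination of products of total order $j+1$. So the last bound applies to $\sigma\partial_bz_a$, to its square, and to $\sigma^3\partial_b^3z_a$. Also $\|\sigma\partial_bz_a\|_q\lesssim q$. Since $u=(x-z)/t$, this proves (14) and the bound on $\partial_bz_a$.

For (15), test against $\varphi\in C_c^\infty$ with $|\varphi|\le1$. Since $\partial_tX_t=\xi$, the three pairings are, up to sign, sums of $1$, $n$ and $n^2$ terms of the form $\mathbb E[\psi(\xi)\,\partial_a\partial_b\varphi(X_t)]$. Here $\psi$ is a monomial of degree $0$, $1$ and $2$, respectively.

The operator $\partial/\partial x_{0,a}+\partial/\partial x_{1,a}$ annihilates $\xi$ and acts as $\partial_a$ on functions of $X_t$. Let $\phi$ be the standard Gaussian density. Integration by parts turns each term into

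$$\iint\psi(\xi)\,\partial_b\varphi(\sigma x_0+tx_1)\,\phi(x_0)\,\mathrm dx_0\,\big[x_{0,a}\,p_d(\mathrm dx_1)-\partial_ap_d(\mathrm dx_1)\big].$$

Integrate by parts once more, in $x_{0,b}$ alone. This removes the derivative from $\varphi$ at the cost of a factor $1/\sigma$. Both measures in $x_1$ are supported in $[-R,R]^n$, so the term is $\mathcal O(R^{\deg\psi}V/\sigma)$. □

### B.2 THE ERROR OF ONE STEP

For $0<h\le\sigma/2$, define

$$D(t,h)=\mathrm{TV}\big((\mathrm{id}+hu)_\#p_t,\,p_{t+h}\big),\qquad \hat D(t,h)=\mathrm{TV}\big((\mathrm{id}+hv)_\#p_t,\,p_{t+h}\big),$$

with both fields evaluated at time $t$.

**Lemma B.2.** *Under Assumption 1, if $h=1/k\le\sigma/2$, then $D(t,h)\lesssim n^4R^4V\,h^2\log^2k\,/\sigma$.*

*Proof.* For $0\le s\le h$, the map $T_s=\mathrm{id}+su$ has Jacobian $\succeq I/2$ and is a diffeomorphism. Put

$$J(s)=\det\nabla T_s(x),\qquad P(s)=p_{t+s}(T_sx),\qquad F=|\nabla u|_1 .$$

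Then $|(\log J)'|\le2F$ and $|(\log J)''|\le4F^2$.

Let $B=R+2\sqrt{\log k}$ and $G=\{hF\le1,\ \max_a|u_a|\le B\}$. We have $|u_a|\le R+|z_a|$, and $z_a$ is 1-sub-Gaussian by Jensen's inequality. Hence $p_t(G^c)\le h^2(\mathbb EF^2+2n)$. On $G$, we have $\mathrm e^{-2}\le J\le\mathrm e^2$ and $|(1/J)''|\lesssim F^2$.

The function $H(s)=P(s)-p_t(x)/J(s)$ satisfies $H(0)=0$. The continuity equation gives $H'(0)=\partial_tp_t+\operatorname{div}(p_tu)=0$. By Taylor's formula,

$$D(t,h)=\int\big(p_t-P(h)J(h)\big)_+\lesssim p_t(G^c)+h^2\,\mathbb EF^2+h^2\sup_{s\le h}\int_G|P''(s)|\,J(s)\,\mathrm dx .$$

On $G$, we have $|P''(s)|\le|\partial_t^2p|+2B|\nabla\partial_tp|_1+B^2|\nabla^2p|_1$, evaluated at $(T_sx,t+s)$. A change of variables and (15) bound the last integral by $Cn^2B^2V/\sigma$. Finally, (14) gives $\mathbb EF^2\lesssim n^4R^4V\lambda_t^2/\sigma$, and $\lambda_t\lesssim\log k$. □

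**Lemma B.3.** *Under Assumption 2, for $h\le\sigma/2$ and any $\lambda\ge\lambda_t$,*

$$\hat D(t,h)\le D(t,h)+Cn^4R^2V_t\,h\left[\big(N^2\min\{L,\tfrac1h\}\epsilon_t\big)^{1/3}+\Big(\frac{N^2\lambda^2\epsilon_t}{\sigma^2}\Big)^{1/3}+\frac{\sqrt{\epsilon_t}+\mathrm e^{-\lambda}}\sigma\right].$$

*Proof.* We may assume $0<\epsilon_t<\infty$. Let $A=\{\max_a|w_a|\ge\alpha\}$. Markov's inequality, (3) and (14) give

$$p_t(A)\le\frac{\epsilon_t}{\alpha^2},\qquad\mathbb E|\nabla\bar w|_1\lesssim n^2R^2V_t\Big[\alpha N+\Big(\frac{\lambda^2\epsilon_t}{\sigma^2}\Big)^{1/3}\Big].\tag{16}$$

We apply Proposition 4.3 with $T=\mathrm{id}+hu$, $p'=p_{t+h}$ and $q=2$. For either $g=h\bar w$ or $g=hw$, we have $\vartheta\lesssim n^{3/2}h\sqrt{\epsilon_t}/\sigma$.

If $L\ge1/h$, take $g=h\bar w$. The learned step agrees with $T+g$ outside $A$, which costs at most $\epsilon_t/\alpha^2$ in TV. Choose $\alpha=(\epsilon_t/(hN))^{1/3}$, so that

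$$\epsilon_t/\alpha^2=h\alpha N=h\,(N^2\epsilon_t/h)^{1/3}.$$

The claim follows from (4) and (16).

If $L<1/h$, take $g=hw$. Then

$$\mathbb E\|\nabla w\|_*\le\mathbb E|\nabla\bar w|_1+nL\,p_t(A)+\mathbb E\big[|\nabla u|_1\mathbf 1_A\big].$$

By (14), $Y=|\partial_bu_a|$ satisfies $\|Y\|_{2\lambda}\le y/\mathrm e$ for $y=CR^2\lambda/\sigma$. Therefore

$$\mathbb E[Y\mathbf 1_A]\le y\,p_t(A)+y^{1-2\lambda}\,\mathbb EY^{2\lambda}\lesssim\frac{R^2}\sigma\big(\lambda\,p_t(A)+\mathrm e^{-\lambda}\big).$$

Choose $\alpha=((L+\lambda/\sigma)\epsilon_t/N)^{1/3}$. Then $\alpha N$ and $(L+\lambda/\sigma)\epsilon_t/\alpha^2$ both equal $(N^2(L+\lambda/\sigma)\epsilon_t)^{1/3}$. Since $\lambda/\sigma\le\lambda^2/\sigma^2$, the claim follows from (4). □

### B.3 SUMMING THE ERRORS

Consider a fixed grid that starts at $t_0\le1/k$ and ends at $1$. Suppose its steps equal $1/k$, except that the last lies in $[1/k,2/k]$. This covers the uniform grid and each realization of the shifted grid.

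Let $\epsilon>0$ bound the grid error; the case $\epsilon=0$ follows by a limit. We may assume $k\ge16$ and $\Lambda\epsilon\le16^{-3}$, since otherwise $\mathcal E\ge1$. Put

$$s_*=(\epsilon/\Lambda^2)^{1/3},\qquad j=\max\{1,\lfloor ks_*\rfloor\},\qquad\lambda=\log(2\mathrm e/\epsilon).$$

We treat the last $j$ steps as one block, starting at time $t_*=1-\sigma_*$. Then

$$\frac\epsilon2\le\frac{s_*}2\le\frac jk\le\sigma_*\le\frac{2j}k\le\frac18,\qquad\sqrt{\epsilon/\sigma_*}\lesssim(\Lambda\epsilon)^{1/3}.\tag{17}$$

In particular, $\lambda_t\le\lambda$ for $t\le t_*$.

Let $\Phi$ be the composition of the steps in the block. Applying a common map cannot increase TV, so

$$\mathrm{TV}(\hat p,p_d)\le\mathrm{TV}(p_0,p_{t_0})+\sum_{t_i<t_*}\hat D(t_i,1/k)+\mathrm{TV}(\Phi_\#p_{t_*},p_d).\tag{18}$$

Conditioning on $X_1$ and applying Pinsker's inequality to two Gaussians bounds the first term by $CR\sqrt n/k$.

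**(a) Steps before the block.** Write $\sigma_i=1-t_i$. Over these steps,

$$\sum\frac{h_i}{\sigma_i}\le\log\frac1{\sigma_*}\le\min\{\lambda,\log k\},\qquad\sum\frac{h_i}{\sigma_i^2}\le\frac1{\sigma_*}.$$

Hölder's inequality gives

$$\sum h_i\epsilon_{t_i}^{1/3}\le\epsilon^{1/3},\qquad\sum h_i\Big(\frac{\epsilon_{t_i}}{\sigma_i^2}\Big)^{1/3}\le\epsilon^{1/3}\lambda^{2/3},\qquad\sum h_i\frac{\sqrt{\epsilon_{t_i}}}{\sigma_i}\le\sqrt{\frac\epsilon{\sigma_*}} .$$

By (17) and Lemmas B.2 and B.3, the sum in (18) is at most a constant times

$$n^4R^4V\big[(N^2\Lambda\epsilon)^{1/3}\lambda^2+k^{-1}\log^3k\big].\tag{19}$$

It remains to bound the last term of (18) by (19). We apply Proposition 4.3 at time $t_*$ with

$$T(x)=x/t_*,\qquad p'=T_\#p_{t_*},\qquad q=2\lambda_{t_*}.$$

Here $p'$ is the law of $X_1+(\sigma_*/t_*)X_0$. A translation by $y$ changes $p_d$ by at most $V|y|_1$ in $L^1$, so $\mathrm{TV}(p',p_d)\lesssim nV\sigma_*$. This is within (19), because $\sigma_*\le2\max\{1/k,s_*\}$. Also, (9) and (13) give

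$$\|z(X_t,t)\|_{q^*}\lesssim nV\sigma_*\qquad(t_*\le t<1).\tag{20}$$

**(b) The block when $j=1$.** Here $\sigma_*\le2/k$ and $\sigma_*\epsilon_{t_*}\le\epsilon$. By (8),

$$\Phi=T+\sigma_*(w-z/t_*).$$

Take $g=\sigma_*(\bar w-z/t_*)$ with $\alpha=(\epsilon_{t_*}/(\sigma_*N))^{1/3}$; if $\epsilon_{t_*}=0$, no clipping is needed. Clipping costs at most $(\sigma_*^2N^2\epsilon_{t_*})^{1/3}\le(N^2\epsilon)^{1/3}$ in TV. By (16), (20) and Lemma B.1,

$$\vartheta\lesssim n^{3/2}\sqrt{\lambda_{t_*}}\Big(\sqrt{\epsilon/\sigma_*}+\frac{nV}k\Big),\qquad\mathbb E\|\nabla g\|_*\lesssim n^2R^2V\Big[(N^2\lambda^2\epsilon)^{1/3}+\frac{\lambda_{t_*}^2}k\Big].$$

Since $\lambda_{t_*}\lesssim\min\{\lambda,\log k\}$, inequalities (4) and (17) give the bound (19).

**(c) The block when $j\ge2$.** If $\Lambda=k$, then $ks_*=(k\epsilon)^{1/3}<1$, which contradicts $j\ge2$. So $\Lambda=L$, and

$$L\sigma_*\le2(L\epsilon)^{1/3}\le\tfrac18 .$$

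The map $\Phi-\mathrm{id}$ is $(\mathrm e^{L\sigma_*}-1)$-Lipschitz. Thus $g=\Phi-T$ satisfies $\|\nabla g\|_*\lesssim nL\sigma_*\lesssim n(L\epsilon)^{1/3}$.

To bound $\vartheta$, start the iterates $x_i$ of the block from $X_{t_*}$. A subscript $i$ on a field means evaluation at time $t_i$. We have

$$|x_{i+1}-X_{t_{i+1}}|\le(1+h_iL)|x_i-X_{t_i}|+h_i|v_i(X_{t_i})-\xi| .$$

Also $\|v_i(X_{t_i})-\xi\|_2\le\sqrt{\epsilon_{t_i}}+2R\sqrt n$, and $\sum h_i\sqrt{\epsilon_{t_i}}\le\sqrt{\sigma_*\epsilon}$ over the block. Hence

$$\|x_i-X_{t_i}\|_2\lesssim\sqrt{\sigma_*\epsilon}+\sigma_*R\sqrt n .$$

Now $g(X_{t_*})=\sum h_i\,[v_i(x_i)-X_{t_*}/t_*]$. By (8), each bracket equals

$$\big[v_i(x_i)-v_i(X_{t_i})\big]+w_i(X_{t_i})-\frac{z_i(X_{t_i})}{t_i}+\Big(\frac1{t_i}-\frac1{t_*}\Big)X_0 .$$

Using $q^*\le2$, (17) and (20), we get

$$\frac{\|g\|_{q^*}}{\sigma_*}\lesssim\sqrt{\epsilon/\sigma_*}+L\sigma_*R\sqrt n+nV\sigma_*\lesssim nRV(L\epsilon)^{1/3}.$$

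So $\vartheta\lesssim n^{5/2}RV\sqrt\lambda\,(L\epsilon)^{1/3}$, and (4) again gives (19).

**(d) Conclusion.** We have proved $\mathrm{TV}(\hat p,p_d)\le\mathcal E$ for every fixed grid of the above form, including the uniform grid.

For the shifted grid, the grid error $\epsilon(\tau)$ has mean at most $2\epsilon_\theta\le2\epsilon$. Apply the fixed-grid bound conditionally on $\tau$, with error bound $\epsilon(\tau)+\epsilon$. Convexity of TV and concavity of the cube root give (5), after enlarging $C$.

Finally, each candidate lies in $S_c^\delta$ with probability at least $\Pr(S_c^\delta|c)-\mathcal E$. Independence gives (6). □

## C PROOF FOR THEOREM 2

Put $s_i=t_i/\sigma_i$, so that $s_1=1/(kR\sqrt n)$ and $s_k=1/r$. For $i\ge1$, we have $s_{i+1}=(1+\eta)s_i$ with $\eta\le1$ and $\eta\lesssim\Theta/k$. Thus $h_i\le\sigma_i/2$ and $\sigma_i\ge r/2$ for all steps. Since $X_{t_k}/t_k=X_1+rX_0$, the left side of (7) is at most $\sum_{i<k}\hat D(t_i,h_i)$.

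**(a) Learning error.** We may assume $0<\epsilon\le1$. Apply Lemma B.3 with $\lambda=\log(2\mathrm e/(r\epsilon))$ and $V_t\le2/r$. Hölder's inequality gives

$$\sum h_i\epsilon_{t_i}^{1/3}\le\epsilon^{1/3},\qquad\sum(h_i^2\epsilon_{t_i})^{1/3}\le(k\epsilon)^{1/3},\qquad\sum h_i\sqrt{\epsilon_{t_i}}\le\sqrt\epsilon .$$

Also $(\lambda/r)^{2/3}\lesssim r^{-1}\log(\mathrm e+1/\epsilon)$. So $\sum(\hat D-D)$ is bounded by the second term of (7).

**(b) Discretization error.** This part follows the density-ratio and covariance-telescoping approach of Li et al. (2024) and Zhou et al. (2026). We include it because our grid and constants differ.

The exact first step produces $\mathcal N(t_1\mathbb EX_1,\sigma_1^2I)$. Hence $D(t_0,h_0)\le s_1\mathbb E|X_1-\mathbb EX_1|\le1/k$.

For $i\ge1$, use the variable $y=x/\sigma_i$, and let $\pi_i$ be the density of $Y_i=s_iX_1+X_0$. The exact step becomes $y'=y+\eta s_i\mu$. Its Jacobian is $I+\eta A$, where $A=s_i^2\Sigma$. Jensen's inequality under the posterior gives

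$$\log\frac{\pi_{i+1}(y')}{\pi_i(y)}\ge\frac12\,\mathbb E\big[|y-s_iX_1|^2-|y'-s_{i+1}X_1|^2\,\big|\,Y_i=y\big]=-\Big(\eta+\frac{\eta^2}2\Big)\operatorname{tr}A .$$

Let $a_i=\mathbb E\operatorname{tr}A$. We use $1-\varrho\le-\log\varrho$ for the density ratio, and $x-\log(1+x)\le x^2/(1+x)$ for the eigenvalues of $\eta A$. This gives

$$D(t_i,h_i)\le\tfrac12\eta^2a_i+\eta^2\,\mathbb E\operatorname{tr}\big[A^2(I+\eta A)^{-1}\big].$$

Observing $Y_{i+1}$ is equivalent to observing $Y_i$ together with a second Gaussian observation of precision $s_{i+1}^2-s_i^2\ge\eta s_i^2$. Given $Y_i$, the best affine estimator from the second observation has mean squared error at most $\operatorname{tr}[\Sigma(I+\eta A)^{-1}]$. Therefore

$$\eta\,\mathbb E\operatorname{tr}\big[A^2(I+\eta A)^{-1}\big]\le a_i-\frac{a_{i+1}}{(1+\eta)^2}\le a_i-a_{i+1}+2\eta a_{i+1}.$$

Summing gives $\sum_{i\ge1}D(t_i,h_i)\lesssim(\eta+k\eta^2)\max_ia_i$.

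It remains to show $a_i\le n_r$. Since $A=\mathrm{Cov}(X_0|Y_i)$, we have $a_i\le n$. The I-MMSE identity (Guo et al., 2005) states that

$$I(X_1;sX_1+X_0)=\int_0^s s'\,\mathrm{mmse}(s')\,\mathrm ds',$$

where $\mathrm{mmse}(s')$ is the minimum mean squared error of estimating $X_1$ from $s'X_1+X_0$. This error is non-increasing in $s'$, so $a_i\le2I(X_1;Y_i)$.

Reveal the index of a covering ball that contains $X_1$. The index has entropy at most $\log\mathcal M_r$. Given the index, the estimation error is at most $r^2$, so the same identity bounds the remaining information by $s_i^2r^2/2\le\frac12$. Hence $a_i\le1+2\log\mathcal M_r$. □

## D PROOF FOR THEOREM 3

**(a) The Gaussian field.** Let $\gamma=\mathcal N(0,1)$ and $\omega(t)=\sqrt{t^2+(1-t)^2}$. The RectFlow field for the target $\gamma$ is $u_\gamma(x,t)=x\,\omega'(t)/\omega(t)$, and $|\omega'/\omega|\le1$.

Our target is $\gamma$ conditioned on $A=\{|X_1|\le R\}$. In the Gaussian model, let $\pi=\Pr(A|X_t)$. Then $u-u_\gamma=\mathrm{Cov}(\xi,\mathbf 1_A|X_t)/\pi$. Since $\mathrm{Var}(\xi|X_t)\le2$, its square is at most $2(1-\pi)/\pi$. Therefore

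$$\mathbb E_{p_t}|u-u_\gamma|^2\le\frac{2\Pr(A^c)}{\Pr(A)}\lesssim\mathrm e^{-R^2/2}.\tag{21}$$

The densities $p_t$ are bounded by an absolute constant.

The Euler iterates of $u_\gamma$ are $x_i=\kappa_ix_0$, where $\kappa_0=1$ and $\kappa_{i+1}=\kappa_i\big(1+\omega'(t_i)/(k\omega(t_i))\big)$. Since $\omega''=\omega^{-3}$ and $2^{-1/2}\le\omega\le1$, Taylor's formula gives

$$\frac{\kappa_{i+1}}{\omega(t_{i+1})}=\frac{\kappa_i}{\omega(t_i)}\Big(1-\frac{b_i}{k^2}\Big),\qquad\frac12\le b_i\le2 .$$

So $0<\kappa_i\le1$ and $1-2/k\le\kappa_k\le\mathrm e^{-1/(2k)}$.

**(b) The step term.** Take $v=u_\gamma$ and $R=\sqrt{12\log k}$. By (21), the grid error is $\mathcal O(k^{-6})$. Since $1/\kappa_k\ge1+1/(2k)$, we have $\hat p([-1,1])\ge\gamma([-1,1])+0.23/k$. On the other hand, $p_d([-1,1])\le\gamma([-1,1])+2k^{-6}$. This proves the second claim.

**(c) The learning term.** Divide $[0,MB\ell]\subseteq[0,1]$ into $B$ groups, each made of $M$ consecutive cells of length $\ell$. Let $\psi_g(y)=\operatorname{dist}(y,\ell\mathbb Z)$ on group $g$, and let it be zero elsewhere. Assign $J=\lfloor k/B\rfloor$ consecutive steps to each group. During the steps of group $g$, set

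$$v(x,t_i)=u_\gamma(x,t_i)+\frac{k\kappa_{i+1}}{2J}\,\psi_g(x/\kappa_i).$$

On any remaining steps, set $v=u_\gamma$.

Since $k/J\le2B$, the added term has slope at most $2B$, height at most $B\ell/2$, and support of length at most $M\ell$. So $N=2M+2$ and $L=3B$ are valid. By (21), the grid error is $\mathcal O(MB^2\ell^3)$.

In the variable $y_i=x_i/\kappa_i$, a step of group $g$ reads

$$y_{i+1}=y_i+\psi_g(y_i)/(2J).$$

This map preserves each cell and never moves a point to the left. While a point is in the left half of a cell of group $g$, its distance from the left endpoint is multiplied by $1+1/(2J)$. Since $(1+1/(2J))^J\ge3/2$, every point at initial distance in $(\ell/3,\ell/2]$ ends in the right half.

Let $E$ be the union of the left halves of all cells. The Gaussian density lies between $0.24$ and $0.4$ on $[-1,1]$. Hence

$$\hat p(\kappa_kE)\le\gamma(E)-0.04\,MB\ell .$$

Moreover, $p_d(\kappa_kE)\ge\gamma(\kappa_kE)\ge\kappa_k\gamma(E)$ and $\gamma(E)\le0.4\,MB\ell$. For $k\ge40$, this gives

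$$p_d(\kappa_kE)\ge\gamma(E)-0.02\,MB\ell .$$

The difference is at least $MB\ell/50$.

When $M=B=1$, the same two estimates hold for $E=[-\ell/2,\ell/2]$. In that case $\kappa_kE=S^\delta$ with $\delta=\kappa_k^2\ell^2/8$. □
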